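# How Far Can Uncalibrated Scores See? Best-of-K Prediction at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Do numerical scores help predict Best-of-$K$ success when their zero point changes from prompt to prompt? With $B$ labeled candidates per prompt, unrelated score distributions are known to limit prediction to budgets of order $B^2$. Identical distributions remove this limit but are rejected by data. We settle the case in which prompts share one unknown score distribution up to arbitrary unobserved offsets, a freedom that preference training leaves open. The distribution need only be atomless, and correctness may depend on score differently at every prompt. We prove that the prediction horizon from $M$ prompts is $B\exp\{\Theta(\min\{B,\sqrt{\log M}\})\}$. Depth $\Theta(\log K)$ is therefore necessary and sufficient, in place of $\Theta(\sqrt K)$. Beyond the quadratic horizon, we also determine the minimax error of the whole curve up to constants in the exponent. Recovery rests on a distribution-free form of Kotlarski's theorem. Up to translation, differences among $O(\log(1/t))$ replicates determine all tail probabilities above $t$ to fixed relative accuracy, with no condition on smoothness, moments or the characteristic function. For the converse, we construct systems with identically distributed numerical records and nearly opposite success at a budget exponential in $B$.

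## 1 Introduction

Best-of-$K$ draws $K$ candidates and returns the one with the highest score. Its success depends on roughly the top $1/K$ of each prompt's score distribution, a region that an evaluation with $B\ll K$ candidates seldom visits. Many prompts supply many such visits. The difficulty is to recognize them, because a candidate's percentile is not observed.

Anonymous (2026) settled two extremes. If score distributions are unrelated across prompts, numerical values are worth no more than ranks in the worst case. Prediction then ends at $K\asymp B^2$, however many prompts are sampled. If the distributions are identical, pooling $M$ prompts reaches $K\asymp BM$. That paper also finds prompts with disjoint score ranges under each of nine scorers, which rules out its recovery conditions. Can scores that are incomparable across prompts support deeper prediction at all?

Preference training suggests the first discrepancy to allow. The Bradley–Terry loss is unchanged when an arbitrary function of the prompt is added to the reward (Bradley & Terry, 1952; Rafailov et al., 2023). We therefore let every prompt shift one unknown distribution by its own unobserved offset.

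One nuisance parameter per prompt need not be harmless. The one-parameter two-band family of Anonymous (2026, Appendix B.3) already has only quadratic range. Nor can offsets simply be estimated and removed. Centering $B$ scores leaves an error that may be much wider than the winning tail, and no finite depth identifies every distribution up to translation.

Offsets nevertheless permit exponential range (Table 1). The reason is that a tail which is hard to resolve also supplies the means to resolve it. Wherever the tail probability changes quickly in relative terms, the characteristic function must be non-negligible on a correspondingly large set of frequencies. Logarithmically many candidates combine these frequencies into a reference point of the required accuracy.

Both resource requirements are sharp. Too small a logarithmic depth allows an exact collision of complete numerical records. Placing that collision in a rare component shows that $K^{\Omega(\log K)}$ prompts are needed even at depth $\sqrt K$.

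Table 1: Fixed-error prediction horizons. The first and last rows are due to Anonymous (2026).

| Score distributions | Record law known | $M$ prompts |
|---|---|---|
| Unrelated | $\Theta(B^2)$ | $\Theta(B\min\{B,\log M\})$ |
| Equal up to offsets (this paper) | $e^{\Theta(B)}$ | $B\,e^{\Theta(\min\{B,\sqrt{\log M}\})}$ |
| Identical | $\infty$ | $\Theta(BM)$ |

## 2 Related Work

**Prediction from shallow records.** Dorner et al. (2026) show that similar finite-budget curves can have opposite limits. Singh & Singh (2026) study the moment problem behind pass@$k$ extrapolation. Li et al. (2026) forecast maximum reward under a Gaussian tail model, and Sarkar & Baichoo (2026) price certification when the auditor can generate at full depth. To our knowledge, the best earlier guarantee valid throughout our model is the rank-based one in the first row of Table 1.

**Replicates with unknown locations.** Differences among three independent variables identify their laws up to translation when the characteristic functions do not vanish (Kotlarski, 1967). Stability estimates and rates depend on the size or decay of these functions (Kagan & Klebanov, 1981; Li & Vuong, 1998). Later results admit zeros under support or tail conditions (Evdokimov & White, 2012; Al-Ghattas et al., 2025; Luo, 2026). Without such conditions, no finite number of replicates suffices (Chazan & Weiss, 1970; Jaming & Kolountzakis, 2003). We determine how far into the tail an approximate conclusion survives for every continuous distribution.

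**Spectral arguments and collisions.** The closest technique is in Burudgunte et al. (2026, Section 4). They show that a sequence with an abrupt start has a mostly non-negligible Fourier transform, and apply linearity testing to its phase. They also give an even–odd obstruction for smooth sequences. We use all three ideas. Our tails need not be abrupt, since the mass beyond a feature can exceed the mass of the feature. Only an inverse-logarithmic fraction of frequencies is then guaranteed, and this fraction sets the depth. We also use the Fourier analysis of linearity tests (Blum et al., 1993; Bellare et al., 1996), Ingham's (1934) kernels, and minimum-distance estimation (Devroye & Lugosi, 2001). Our lower-bound envelope is a superoscillating function in the sense of Berry (1994).

## 3 Prediction limits under prompt offsets

### 3.1 Deployment target and offset records

Given a random prompt $X$, candidates $(S_i,G_i)$ are iid, with real score $S_i$ and label $G_i\in[0,1]$. The target $\theta_k$ is the expected label of the highest-scoring of $k$ candidates at one prompt. The *offset model* $\mathfrak L$ contains all laws for which

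$$S_i=a_X+Z_i,\qquad \Pr(Z_i\le z\mid X)=F(z),$$

with one continuous CDF $F$. The prompt law, the offsets and $F$ are unknown. The response $\mathbb E[G\mid Z,X]$ is arbitrary and may depend on the offset. A fixed increasing transformation of scores preserves selection, so the model also covers prompt-specific multipliers of positive scores and logit offsets of probabilities.

Put $H(dz)=\mathbb E[G;Z\in dz]$, $\bar F=1-F$ and $\bar H(z)=H((z,\infty))$. Then $0\le H\le F$ as measures. Since $Z_2,Z_3,\ldots$ are independent of $(X,Z_1,G_1)$,

$$\theta_k=k\int F(z)^{k-1}\,H(dz).\tag{1}$$

We observe $M$ iid records $(S_i,G_i)_{i\le B}$. The case $M=\infty$ means that the record law is given. Define

$$R(B,M,k)=\inf_{\widehat\theta_k}\sup_{\mathfrak L}\mathbb E|\widehat\theta_k-\theta_k|,\qquad R^{\rm curve}(B,M,K)=\inf_{\widehat\theta}\sup_{\mathfrak L}\mathbb E\max_{k\le K}|\widehat\theta_k-\theta_k|.$$

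As in Anonymous (2026), the horizon $\mathcal C_\epsilon(B,M)$ is the largest $K$ with $R(B,M,k)\le\epsilon$ for every $k\le K$.

### 3.2 Range and precision

**Theorem 3.1 (Exponential horizon).** *For every $0<\epsilon<1/2$ there are positive constants $r_\epsilon,c_\epsilon,C_\epsilon$ such that, whenever $r=\min\{B,\sqrt{\log M}\}\ge r_\epsilon$,*

$$B e^{c_\epsilon r}\le\mathcal C_\epsilon(B,M)\le B e^{C_\epsilon r}.\tag{2}$$

Beyond the quadratic horizon we can also determine how the error decays.

**Theorem 3.2 (Error-uniform risk).** *There are universal positive constants such that, for all $B,M\ge1$ and $K\ge\max\{B^2,K_0\}$,*

$$c_1e^{-C_1E}\le\max_{k\le K}R(B,M,k)\le R^{\rm curve}(B,M,K)\le C_2e^{-c_2E},\qquad E=\min\Big\{\frac{B}{\log K},\frac{\log M}{\log^2K}\Big\}.\tag{3}$$

*The upper bound holds for every $K\ge K_0$ and reads one label per prompt.*

Both impossibility bounds hold with binary labels, a common response, and known $F$ and offset law. Heterogeneous responses and ignorance of $F$ therefore affect only constants in the exponents. Section 4 gives the recovery argument and Section 5 the converse.

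## 4 What score differences determine

A *difference box* is a set $A=\{s\in\mathbb R^B:s_i-s_j\in I_{ij}\text{ for }i<j\}$, where the $I_{ij}$ are possibly unbounded intervals. For $P,P'\in\mathfrak L$, put

$$\Delta_B(P,P')=\sup_A\ \max_{Y\in\{1,G_1\}}\big|\mathbb E_P[Y\mathbf 1_A(S)]-\mathbb E_{P'}[Y\mathbf 1_A(S)]\big|.\tag{4}$$

These expectations depend only on $(F,H)$ and can be estimated uniformly at rate $B/\sqrt M$. Primes always refer to the second law and never denote derivatives.

**Theorem 4.1 (Distribution-free recovery from differences).** *There are universal $C,K_0$ such that the following hold for all $P,P'\in\mathfrak L$.*

*(a) Let $0<t\le\gamma\le1/2$ and $L=\log(1/t)$. If $B\ge CL/\gamma^2$ and $\Delta_B\le e^{-CL^2/\gamma^2}$, then for some $a\in\mathbb R$ and all $z$,*

$$|\bar F(z)-\bar F'(z+a)|+|\bar H(z)-\bar H'(z+a)|\le\gamma\{\bar F(z)+t\}.\tag{5}$$

*(b) Let $K\ge K_0$ and $D\ge1$ be integers. If $B\ge CD\log K$ and $\Delta_B\le e^{-CD\log^2K}$, then*

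$$\max_{k\le K}|\theta_k-\theta_k'|\le Ce^{-D}.\tag{6}$$

With labels set to zero, part (a) concerns only replicated measurements with unknown locations. Logarithmic depth is necessary in that case too (Appendix B.4).

**A tail forces usable frequencies.** The law of score differences gives $\prod_j\widehat F(\xi_j)$ whenever $\sum_j\xi_j=0$. Classical proofs divide by $\widehat F$, which here may vanish on most of the line. We choose the unit of score from the steepest increment of $\log(\bar F+t)$. A Hardy-space argument then gives $|\widehat F|>t^3$ on a set of measure at least $c\gamma^2/L$. Sums and differences of $O(L/\gamma^2)$ such frequencies cover an interval. Each summand costs a bounded number of candidates and a fixed power of $t$ in signal. This explains both $L$ and $L^2$.

**One anchor for both laws.** On the covered interval, the phase ratio between the laws is nearly multiplicative. It is therefore nearly a character, which one translation removes. Fourier inversion then gives matching local averages of the two tails. The same choice of unit makes these averages relatively accurate. Appendix A proves each step, including the passage from boxes to Fourier products without moment assumptions.

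**Corollary 4.2 (Sharing only the upper half).** *Suppose the conditional CDFs of $S-a_X$ are continuous but agree with $F$ only on and above a median of $F$. For every $\epsilon>0$ and $K\ge K_0$, depth $O_\epsilon(\log^3K)$ and $\exp\{O_\epsilon(\log^2K)\}$ prompts suffice to estimate each $\theta_k$, $k\le K$, with expected error at most $\epsilon$.*

## 5 Why logarithmic depth is necessary

**Theorem 5.1 (Exact numerical collision).** *For every $0<\epsilon<1$ and $B\ge1$, two laws in $\mathfrak L$ have the same $F$, the same offset law, complementary common responses, and identically distributed depth-$B$ records. Their targets differ by at least $1-\epsilon$ at some budget $K\le e^{C_\epsilon B}$.*

**A hidden parity with a sharp edge.** Place scores near integer sites and let offsets be integers. One system is correct at even sites and the other at odd sites. Give site $j$ mass proportional to $p(j)$, where

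$$p(x)=\operatorname{sinc}^4\!\Big(\sqrt{\kappa x+x^2/(4m^2)}\Big),\qquad \operatorname{sinc}y=\frac{\sin y}{y}.\tag{7}$$

This envelope has bandwidth at most $2/m$. For a suitable offset law, $m$ scores then reveal nothing about the offset's parity. Yet for large $\kappa$, site zero outweighs all higher sites together and has probability at least $e^{-C_\kappa m}$. It therefore determines success at a budget at most exponential in $m$.

**Finite replication.** Put this distribution in a component of small mass. Records containing at most $m$ candidates from that component remain uninformative. With mass about $e^{-m}/B$, informative records have probability about $e^{-m^2}$ or less, which produces $\sqrt{\log M}$ in (2). Appendix B gives the details and the small-error bound.

## 6 Discussion and limitations

Scores need not be comparable across prompts to break the quadratic limit. A shared shape suffices, however irregular it is, and the required depth falls from $\sqrt K$ to $\log K$.

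The results concern the information in depth-limited records. The worst-case number of prompts is quasipolynomial in $K$, so direct evaluation is cheaper when depth $K$ is available. We give neither numerical constants nor an efficient algorithm for the minimum-distance estimator. Offsets can explain disjoint score ranges, but we have not tested whether natural scores share a shape. If prompts have both unknown offsets and unknown scales, our impossibility bounds still apply and the matching recovery question remains open.

## A Recovery from score differences

Below, $c,C$ denote positive universal constants that may change between lines. We write $\widehat g(\xi)=\int e^{-i\xi z}g(z)\,dz$, and likewise for measures. In Appendices A.1–A.4, fix $P,P'\in\mathfrak L$ and $0<t\le\gamma\le1/20$, and put $L=\log(1/t)$.

### A.1 A tail increment forces a large spectrum

**Choosing the unit.** Let $\Lambda=\log(\bar F+t)$. In both laws, consider all intervals over which $\Lambda$ falls by some $\lambda\ge\gamma$, and take the supremum of $\lambda^2/\text{length}$. It is positive because $\Lambda$ has total fall $\log(1+1/t)$. It is finite because $\Lambda$ is bounded and uniformly continuous.

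Rescale all scores so that this supremum equals $\gamma^2$. This preserves $\Delta_B$ and every target. Both laws now obey

$$|\Lambda(z+x)-\Lambda(z)|\le\gamma\max\{1,\sqrt{|x|}\}\qquad(z,x\in\mathbb R).\tag{8}$$

In one law, some interval of length $x_0$ has

$$\lambda\ge\gamma,\qquad \gamma^2/2\le\lambda^2/x_0\le\gamma^2.\tag{9}$$

Proposition A.4 below is symmetric in the two laws, so we may call this one $P$.

**Lemma A.1 (Large spectrum).** *For a universal $0<c\le1$ and $\alpha=c\gamma^2/L$, the set $\Gamma=\{\xi:|\widehat F(\xi)|>t^3\}$ has measure at least $\alpha$ in some unit interval inside $[-1/\alpha,1/\alpha]$.*

*Proof.* Translate the interval to $[-x_0,0]$. Put $\tau=\bar F(0)+t$ and $y=(1+\lambda/2)/x_0$. By (9), $x_0\ge\max\{1,\lambda\}$, so $y\le2$. Split $\widehat F=\phi_-+\phi_+$ according to $z\le0$ and $z>0$. Then $|\phi_+|\le\tau$. The function $\phi_-$ extends boundedly and analytically to the upper half-plane, with

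$$\phi_-(iy)=\int_{z\le0}e^{yz}\,dF\ge e^{-yx_0}(e^\lambda-1)\tau=\frac2e\sinh(\lambda/2)\,\tau.$$

Let $\Pi(d\xi)=y\,d\xi/\{\pi(y^2+\xi^2)\}$ and $\omega=3L\,\Pi(\Gamma)$. We use two standard facts (Garnett, 2007, Chapters I–II). First, the value at $iy$ of a bounded analytic function is the $\Pi$-average of its boundary values. Second, there is a bounded analytic outer function $O$ with boundary modulus $t^3$ on $\Gamma$ and $1$ elsewhere, almost everywhere, normalized by $O(iy)=e^{-\omega}$. Thus

$$e^{-\omega}\phi_-(iy)=\int O\widehat F\,d\Pi-e^{-\omega}\int\phi_+\,d\Pi-\int(O-e^{-\omega})\phi_+\,d\Pi.$$

Here $|O\widehat F|\le t^3$ and $\int\phi_+\,d\Pi=\int_{z>0}e^{-yz}\,dF\ge0$. Also $\int|O-e^{-\omega}|^2\,d\Pi\le1-e^{-2\omega}$. Put $q=\sqrt{e^{2\omega}-1}$, so that $e^\omega\le1+q$. Cauchy–Schwarz and $\tau\ge t$ give

$$\frac2e\sinh(\lambda/2)\le t^2e^\omega+q\le t^2+2q.$$

Since $t^2\le\lambda/20\le\sinh(\lambda/2)/10$, we obtain $q\ge\sinh(\lambda/2)/4$. By concavity of the logarithm,

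$$\omega=\tfrac12\log(1+q^2)\ge\tfrac1{16}\log\cosh(\lambda/2)\ge\frac{c\lambda^2}{1+\lambda/2}.$$

Hence $\omega y\ge c\lambda^2/x_0\ge c\gamma^2/2$. Because $y\le2$, this gives $\int_\Gamma(4+\xi^2)^{-1}d\xi\ge c_0\gamma^2/L$ for a universal $0<c_0\le1$.

Take $\alpha=c_0\gamma^2/(8L)$. Frequencies with $|\xi|>\lfloor1/\alpha\rfloor$ contribute at most $4\alpha$ to the integral. If every remaining interval $[j,j+1]$ met $\Gamma$ in measure below $\alpha$, these intervals would contribute at most $3\alpha$. The total is at least $8\alpha$, a contradiction. □

### A.2 Covering an interval of frequencies

Let $\ell(z)=e^{-|z|}/2$, $f=\ell*F$ and $g_s(z)=f(z)f(z+s)$. Then $f$ is a positive probability density bounded by $1/2$, and $\log f$ is $1$-Lipschitz. Moreover $\widehat f(\xi)=\widehat F(\xi)/(1+\xi^2)$. We pass to the products $g_s$ because difference boxes control their Fourier transforms pointwise (Lemma A.3).

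**Lemma A.2 (Short representations).** *There is $\beta=t^C$ with the following property. For every integer $d\ge1$, put $n=\lceil64d/\alpha\rceil$. Each $\xi\in[0,2d]$ can be written as $\xi_1+\cdots+\xi_n$, with shifts $s_j$ satisfying $|\widehat g_{s_j}(\xi_j)|>\beta$. The choices can be made measurable in $\xi$.*

*Proof.* Let $\Gamma_0$ be the intersection of $\Gamma$ with the interval from Lemma A.1. On it, $|\widehat f|\ge t^3\alpha^2/2$. For each $\xi$, Fubini and Plancherel give

$$\int|\widehat g_s(\xi)|\,ds\le1,\qquad\int|\widehat g_s(\xi)|^2\,ds=\frac1{2\pi}\int|\widehat f(\chi)|^2|\widehat f(\chi-\xi)|^2\,d\chi.$$

Consequently

$$\sup_s|\widehat g_s(\xi)|\ge\frac{(t^3\alpha^2/2)^4}{2\pi}\,A(\xi),\qquad A(\xi)=|\Gamma_0\cap(\Gamma_0+\xi)|.$$

The function $A$ vanishes outside $(-1,1)$, has maximum $|\Gamma_0|$ at zero, and has integral $|\Gamma_0|^2$. Thus $A\ge|\Gamma_0|^2/4$ on a set of measure at least $|\Gamma_0|/2$. Since $\alpha\ge ct^3$ and $t\le1/20$, a universal $C$ makes

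$$V=\{\xi\in(-1,1):|\widehat g_s(\xi)|>t^C\text{ for some }s\}$$

an open symmetric set that contains zero and has measure at least $\alpha/2$.

Choose $p\in V\cap(0,1)$ with $|V\cap(0,p)|\ge\alpha/8$. The image $U$ of $V\cap(-p,p)$ in $\mathbb R/p\mathbb Z$ is an open symmetric neighborhood of zero, so it generates this circle. Consider a shortest representation of a point by $j$ elements of $U$. The translates of $U$ by every third partial sum are disjoint, since an intersection would shorten the representation. Therefore $(j/3)(\alpha/8)\le p$, and $j\le24/\alpha$.

Each $\xi\in[0,2d]$ is thus a sum of at most $24/\alpha$ elements of $V\cap(-p,p)$ and a multiple $lp$, where $|l|\le24/\alpha+16d/\alpha$. Write $lp$ using copies of $\pm p\in V$, and pad with zeros to obtain $n$ terms. A representation remains valid near $\xi$ when only $\xi_1$ is varied. A finite cover of $[0,2d]$ then gives a measurable choice. □

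### A.3 Boxes control Fourier products

For $N\in\{F,H\}$ and integers $j\ge0$, put

$$T_{N,j}(z)=\int_z^\infty\bar F^{\,j}\,dN\in[0,1].$$

A *mark of order at most $d$* is either the constant $1$ or a function $T_{N,j}(\cdot+\sigma)$ with $j\le d$ and $\sigma\in\mathbb R$. Its primed version has the same indices and the same $\sigma$.

**Lemma A.3 (Product stability).** *Let $T$ be a mark of order at most $d$, and let $h=g_{s_0}T$. If $m\ge1$, $B\ge2m+d+3$ and $\xi_0+\cdots+\xi_m=0$, then for all shifts $s_j$,*

$$\Big|\widehat h(\xi_0)\prod_{j=1}^m\widehat g_{s_j}(\xi_j)-\widehat h'(\xi_0)\prod_{j=1}^m\widehat g'_{s_j}(\xi_j)\Big|\le\sqrt{2(m+1)\Delta_B}.\tag{10}$$

*Proof.* The first product is the Fourier transform at $(\xi_1,\ldots,\xi_m)$ of

$$\Phi(u)=\int h(z)\prod_{j=1}^m g_{s_j}(z+u_j)\,dz,\qquad u\in\mathbb R^m.$$

It suffices to bound $\|\Phi-\Phi'\|_1$.

*Uniform distance.* Write each of the $2m+2$ factors $f(z+v)$ as $\mathbb E\,\ell(z+v-Z_i)$, using distinct candidates. If the mark is not constant, use $j+1$ other candidates to write

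$$T_{N,j}(z+\sigma)=\mathbb E\big[Y\,\mathbf 1\{Z_1>z+\sigma\}\,\mathbf 1\{Z_2,\ldots,Z_{j+1}>Z_1\}\big],$$

where $Y=1$ for $N=F$ and $Y=G_1$ for $N=H$. Let $Z_*$ represent the factor $f(z)$, and substitute $z=Z_*+y$. That factor becomes the probability density $\ell(y)$. Apart from $Y$, the remaining factors depend only on $y$ and score differences. Finally, $\ell$ is a mixture of interval indicators of total weight $1/2$. Hence $\Phi(u)$ is a mixture of the expectations in (4), with total weight at most one and weights independent of the law. This proves $\|\Phi-\Phi'\|_\infty\le\Delta_B$.

*Concentration.* Let $\varphi_u(z)=f(z)\prod_jf(z+u_j)$ and $\Psi(u)=\int\varphi_u$, so that $\int\Psi=1$. Since $\log\varphi_u$ is $(m+1)$-Lipschitz, $\|\varphi_u\|_\infty\le(m+1)\Psi(u)/2$. Using $T\le1$,

$$\Phi(u)\le\tfrac{m+1}2\,\Psi(u)\,\Psi\big(u+(s_j-s_0)_{j=1}^m\big).$$

Cauchy–Schwarz gives $\int\sqrt\Phi\le\sqrt{(m+1)/2}$, and likewise for $\Phi'$. Now integrate $|\Phi-\Phi'|\le\sqrt{\Delta_B}\,(\sqrt\Phi+\sqrt{\Phi'})$. □

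### A.4 One anchor for both laws

**Proposition A.4 (Common anchor).** *There is a universal $C_0\ge1$ with the following property. Let $d\ge1$ be an integer, and suppose*

$$B\ge C_0dL/\gamma^2,\qquad\Delta_B\le\Delta_0:=e^{-C_0dL^2/\gamma^2}.$$

*Then one translation of $(F',H')$ makes the following true. For every even probability density $w$ with $\widehat w$ supported in $[-d,d]$ and $\int_{-1}^1w\ge1/2$, there are probability densities $\nu,\nu'\le900w$ such that*

$$\Big|\int T_{N,j}(z+x)\nu(x)\,dx-\int T'_{N,j}(z+x)\nu'(x)\,dx\Big|\le\Delta_0^{1/4}\tag{11}$$

*for all $z\in\mathbb R$, $N\in\{F,H\}$ and $0\le j\le d$.*

*Proof.* **1. Form a phase ratio.** Using the representations in Lemma A.2, define

$$u(\xi)=\prod_{j=1}^n\frac{\widehat g'_{s_j}(\xi_j)}{\widehat g_{s_j}(\xi_j)}\quad(0\le\xi\le2d),\qquad\varepsilon=\beta^{-3n}\sqrt{6n\Delta_0}.$$

We have $n\le CdL/\gamma^2$ and $\log(1/\beta)=CL$. A large $C_0$ therefore ensures $B\ge6n+d+1$ and makes $d\varepsilon/\beta^2$ smaller than any prescribed universal multiple of $\Delta_0^{1/4}$.

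Since $g_s$ is real, negating frequencies conjugates a product. Apply (10) with $2n$, $3n$ and $n+1$ factors, and divide by the unprimed products of the $\widehat g_{s_j}$. For every $h=f^2T$ with $T$ a mark of order at most $d$, and all arguments in $[0,2d]$,

$$\big||u(\xi)|^2-1\big|\le\varepsilon,\qquad\big|u(\xi)u(\zeta)\overline{u(\xi+\zeta)}-1\big|\le\varepsilon,\qquad\big|\widehat h(\xi)-\overline{u(\xi)}\,\widehat h'(\xi)\big|\le\varepsilon.\tag{12}$$

**2. Remove the phase.** Translating $(F',H')$ by $a$ multiplies $u(\xi)$ by $e^{-ia\xi}$ and preserves (12). First translate so that $u(d)>0$, whence $|u(d)-1|\le\varepsilon$. Regard the restriction $v$ of $u$ to $[0,d)$ as a function on $\mathbb R/d\mathbb Z$. By (12), at all points of this circle,

$$|v(\xi+\zeta)-v(\xi)v(\zeta)|\le C\varepsilon.$$

Its Fourier coefficients satisfy $\sum_l|v_l|^2\le1+\varepsilon$. For independent uniform $\xi,\zeta$,

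$$\sum_l|v_l|^2v_l=\mathbb E\big[v(\xi)v(\zeta)\overline{v(\xi+\zeta)}\big]=1+O(\varepsilon).$$

Hence some $|v_l|\ge1/2$. Taking the $l$th coefficient in $\zeta$ in the approximate identity gives $|e^{2\pi il\xi/d}-v(\xi)|\le C\varepsilon$ for every $\xi$. A second translation removes this character. The last inequality in (12), continuity and conjugation now give $|\widehat h-\widehat h'|\le C\varepsilon$ on $[-d,d]$. By Fourier inversion,

$$\|w*(f^2T)-w*(f'^2T')\|_\infty\le\varepsilon_1:=Cd\varepsilon.$$

**3. Normalize at a maximum.** Let $z_*$ maximize $f$, and put $\mathsf m=f(z_*)^2$. Since $0\in V$ and $\widehat g_s(0)\le\|f\|_\infty$, we have $\mathsf m\ge\beta^2$. We may thus assume $\varepsilon_1\le\mathsf m/30$.

The Lipschitz bound on $\log f$ gives $w*f^2\ge f^2/(2e^2)\ge f^2/15$, and likewise for $f'$. Taking $T=1$ above yields

$$I:=(w*f^2)(z_*)\ge\mathsf m/15,\qquad I':=(w*f'^2)(z_*)\ge\mathsf m/30,\qquad f'^2\le30\mathsf m.$$

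Set $\nu(x)=w(x)f(z_*+x)^2/I$ and $\nu'(x)=w(x)f'(z_*+x)^2/I'$. Both are probability densities bounded by $900w$. For the mark $T_{N,j}(\cdot+z-z_*)$, numerators and normalizers each differ by at most $\varepsilon_1$. Marks lie in $[0,1]$, so the left side of (11) is at most $2\varepsilon_1/I\le\Delta_0^{1/4}$. □

### A.5 Proof of Theorem 4.1

**A concentrated kernel.** For each $A\ge1$ there is an integer $b_A$ such that, for every integer $D\ge1$, some even probability density $w$ has spectrum in $[-b_AD,b_AD]$ and

$$\int_{|x|>1}w(x)\,e^{AD\sqrt{|x|}}\,dx\le e^{-D}.\tag{13}$$

To construct it, take $\psi(x)=\prod_{j\ge1}\operatorname{sinc}^2(xj^{-3/2})$. Its spectrum lies in $[-6,6]$. The inequality $\operatorname{sinc}^2y\ge1-y^2/3$ gives $\psi\ge1/2$ on $[-1,1]$. Each $j\le(|x|/e)^{2/3}$ contributes a factor at most $e^{-2}$, so $\psi(x)\le e^{2-|x|^{2/3}}$. The density proportional to $\psi(bx)^D$ is therefore at most $b(2e^2)^De^{-D|bx|^{2/3}}$. A large $b$, depending only on $A$, gives (13). In particular $\int_{-1}^1w\ge1/2$.

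**Relative tails.** Apply Proposition A.4 with any $d\ge b_1$, and use the kernel with $A=D=1$. Since $N\le F$, (8) and convexity give

$$|\bar N(z+x)-\bar N(z)|\le|\bar F(z+x)-\bar F(z)|\le\gamma\{\bar F(z)+t\}\,e^{\max\{1,\sqrt{|x|}\}}.$$

Integrate against $\nu$, and do the same in the second law. Use (11) with $j=0$ and $\Delta_0^{1/4}\le\gamma t$ to obtain

$$|\bar N(z)-\bar N'(z)|\le C\gamma\{\bar F(z)+\bar F'(z)+t\},\qquad N\in\{F,H\}.$$

For $\gamma$ at most a universal $\gamma_0\le1/20$, the case $N=F$ implies

$$\tfrac12\le\frac{\bar F'(z)+t}{\bar F(z)+t}\le2.\tag{14}$$

Taking $d=b_1$ and dividing $\gamma$ and $t$ by a large universal constant proves (a).

**Exponentially accurate targets.** Take $\gamma=\gamma_0$, $K\ge1/\gamma_0$, $t=1/K$ and $d=D\max\{100,b_1,b_{101}\}$. For a large $C$, the hypotheses of (b) imply those of Proposition A.4. We use its single translation both for (14) and for the kernel (13) with $A=101$.

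If $k\le d$, then $\theta_k=k\,\mathbb E[G_1\mathbf 1\{S_1>S_i,\ 2\le i\le k\}]$, so the targets differ by at most $d\Delta_0\le e^{-D}$.

Suppose $d<k\le K$, and choose $z$ with $\bar F(z)+t=8D/k$. By (8) and (14), in either law $q(x)=k\bar F(z+x)$ satisfies

$$2D\le q(x)\le17D\quad(|x|\le1),\qquad q(x)\le17De^{\sqrt{|x|}}\quad(x\in\mathbb R).$$

Put $J=100D$ and

$$U=k\sum_{j<J}(-1)^j\binom{k-1}{j}T_{H,j}.$$

The corresponding Taylor polynomial of $(1-v)^{k-1}$ has error at most $(kv)^J/J!$ on $[0,1]$. Since $H\le F$ and $\bar F(Z)$ is uniform, (1) gives

$$|U(z+x)-\theta_k|\le e^{-q(x)}+\frac{q(x)^{J+1}}{(J+1)!}.$$

The first term bounds the contribution of winners below $z+x$. As $17e/100<1/2$, the right side is at most $2e^{-2D}$ for $|x|\le1$ and at most $2e^{101D\sqrt{|x|}}$ otherwise. By (13),

$$\Big|\int U(z+x)\nu(x)\,dx-\theta_k\Big|\le Ce^{-D},$$

and the same holds for the second law. The coefficients of $U$ have absolute sum at most $K^{101D}$. By (11), the two averages differ by at most $K^{101D}\Delta_0^{1/4}\le e^{-D}$. This proves (b). □

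### A.6 From stability to prediction

**The estimator.** Retain $b$ candidates per record, and let $P_M$ be the empirical record law. Difference boxes are preimages of rectangles in $\mathbb R^{\binom b2}$, so their VC dimension is at most $b^2$. A class of VC dimension $V$ has expected uniform empirical deviation at most $C\sqrt{V/M}$ (Vershynin, 2018, Theorem 8.3.23). Writing $G_1=\int_0^1\mathbf 1\{G_1>y\}\,dy$ gives $\mathbb E\Delta_b(P_M,P)\le Cb/\sqrt M$ for every sampling law $P$.

In $\mathfrak L$, score differences are atomless. Box expectations are thus continuous functions of their extended-real endpoints, which makes $\mathfrak L$ separable under $\Delta_b$. From a fixed dense sequence, let $\widehat P$ be the first law whose distance to $P_M$ is within $1/M$ of the infimum. Report its targets. For any $P^\circ\in\mathfrak L$, the triangle inequality gives

$$\mathbb E\Delta_b(\widehat P,P^\circ)\le2\Delta_b(P,P^\circ)+Cb/\sqrt M.\tag{15}$$

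When $M=\infty$, choose any law in $\mathfrak L$ with the given record distribution.

**Upper bound in Theorem 3.2.** Let $D=\lfloor cE\rfloor$ for a small $c$. If $D=0$, the bound is trivial. Otherwise take $b=\lceil CD\log K\rceil\le B$ and $P^\circ=P$. By (15) and Markov's inequality, the discrepancy hypothesis of Theorem 4.1(b) fails with probability at most $CbM^{-1/2}e^{CD\log^2K}\le e^{-D}$. The loss is at most one, so the curve risk is at most $Ce^{-D}$.

**Lower bound on the horizon.** Split each record into $b=\lfloor r\rfloor$ blocks of size $q=\lfloor B/b\rfloor$, and keep the block winners. They form a depth-$b$ offset record with CDF $F^q$, whose target at budget $j$ is $\theta_{jq}$.

Let $K_1=\lfloor e^{\eta r}\rfloor$ for a small $\eta=\eta(\epsilon)$. The exponent in (3) for $(b,M,K_1)$ is at least $1/(2\eta)$. For large $r$, all $\theta_{jq}$ with $j\le K_1$ can therefore be estimated with expected error at most $\epsilon/2$.

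If $B<k\le qK_1$, take $j=\lfloor k/q\rfloor$. The winner among $k$ candidates lies outside the first $jq$ with probability at most $q/k\le1/b$, so $|\theta_k-\theta_{jq}|\le1/b$. If $k\le B$, averaging observed winners has error at most $1/(2\sqrt M)$. For large $r_\epsilon$, every $k\le qK_1$ thus has risk at most $\epsilon$, and $qK_1\ge Be^{\eta r/2}$.

**Proof of Corollary 4.2.** Redraw every centered score below the median from the lower half of $F$, keeping its label. The resulting law belongs to $\mathfrak L$. The winner of at least $q$ candidates is affected with probability at most $2^{-q}$. Records of $b$ block winners under the two laws therefore have discrepancy at most $b2^{-q}$, and their targets differ by at most $2^{-q}$.

Fix $D=D(\epsilon)$ in Theorem 4.1(b). Take $b$ to be a large $\epsilon$-dependent multiple of $\log K$. Then take $q$ and $\log M$ to be large multiples of $\log^2K$. Apply (15) with $P^\circ$ equal to the modified winner law, followed by Markov's inequality and (6). Intermediate budgets are handled as in the preceding paragraph. The depth used is $bq=O_\epsilon(\log^3K)$. □

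## B Exact collisions and matching lower bounds

### B.1 Concealing the parity of the offset

Fix integers $1\le m\le B$, and numbers $\kappa>0$ and $0<\mu\le1$. Because sinc is even, the function $p$ in (7) is entire. The bound $|\operatorname{sinc}y|\le e^{|y|}$ shows that its exponential type is at most $2/m$.

On the real line, $p$ is nonnegative and symmetric about $-2\kappa m^2$, with $p(0)=1$. It lies between $1$ and $e^{4\kappa m}$ on $[-4\kappa m^2,0]$. For $x>0$, it is at most $\min\{1,(\kappa x)^{-2}\}$. Writing $W=\sum_{j\in\mathbb Z}p(j)$, we obtain

$$\sum_{j\ge1}p(j)\le2/\kappa,\qquad4\kappa m^2\le W\le(4\kappa m^2+2)e^{4\kappa m}+4/\kappa.\tag{16}$$

Let $b(x)$ be proportional to $\operatorname{sinc}^2\{x/(2B+2)\}$, normalized to sum to one on $\mathbb Z$. Its type is $1/(B+1)$. Draw the integer offset $a$ from $b$.

Independently, call each candidate *special* with probability $\mu$. Its site $J$ has mass function $p/W$ if it is special, and $b(\cdot+N_0)$ otherwise. With an independent $V\sim\mathrm{Unif}[0,1)$, define two laws in $\mathfrak L$ by

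$$S=a+J+V,\qquad G^\pm=\tfrac12\{1\pm(-1)^J\}.$$

Let $\rho=\Pr(J=0)$ and $v_0=\Pr(J\ge1)$. For a sufficiently large integer $N_0$,

$$\mu/W\le\rho\le2\mu/W,\qquad v_0\le3\rho/\kappa.\tag{17}$$

**Lemma B.1 (Parity concealment).** *The two depth-$B$ record laws have total variation distance at most*

$$\Pr\{\mathrm{Bin}(B,\mu)>m\}\le(eB\mu/m)^m.\tag{18}$$

*In particular, they coincide if $m=B$.*

*Proof.* Condition on the set $A$ of special candidates, with $|A|\le m$. The joint probability of offset $a$ and integer scores $\lfloor S_i\rfloor=s_i$ is

$$\Phi(a)=b(a)\prod_{i\in A}\frac{p(s_i-a)}W\prod_{i\notin A}b(s_i-a+N_0).$$

This function is entire of type at most $3$ and is $O(a^{-2})$ on the real line. By Paley–Wiener, $\widehat\Phi$ vanishes outside $[-3,3]$. Poisson summation gives

$$\sum_{a\in\mathbb Z}(-1)^a\Phi(a)=\sum_{l\in\mathbb Z}\widehat\Phi(\pi+2\pi l)=0.$$

The fractional parts of the scores are independent of the sites and the offset. Hence, given all scores, the parity of $a$ is a fair bit. The labels are $\{1\pm(-1)^{\lfloor S_i\rfloor-a}\}/2$, and flipping this bit exchanges the two signs. The conditional record laws therefore agree. A union bound over $m$-subsets gives (18). □

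We use the standard two-point inequality. If the full data laws have total variation distance at most $\delta$, every estimator has expected error at least $(1-\delta)|\theta_k^+-\theta_k^-|/2$ under one of them.

### B.2 Nearly maximal ambiguity and the horizon

Take $\kappa\ge1$ and $k=\lceil\sqrt\kappa/\rho\rceil$. By (17), the winner fails to lie at site zero with probability at most

$$kv_0+e^{-k\rho}\le3(\sqrt\kappa+1)/\kappa+e^{-\sqrt\kappa}.$$

A large constant $\kappa$ thus makes $\theta_k^+-\theta_k^-$ as close to one as required. By (16) and (17), $k\le e^{C_\kappa m}/\mu$. Taking $m=B$ and $\mu=1$ proves Theorem 5.1.

For Theorem 3.1, take $m=\min\{B,\lceil2r\rceil\}$ and $\mu=e^{-r-1}/B$. If $m=B$, the data laws coincide. Otherwise $M=e^{r^2}$, and (18) bounds their distance by $Me^{-rm}\le e^{-r^2}$. For large $\kappa=\kappa(\epsilon)$ and $r_\epsilon$, the risk exceeds $\epsilon$ at a budget $k\le Be^{C_\epsilon r}$. Together with Appendix A.6, this proves (2). □

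### B.3 The small-error bound

**1. Choose a softer edge.** Put $\lambda=\log K$, and assume $\lambda\ge48$ and $K\ge B^2$. Choose

$$m=\min\Big\{B,\Big\lceil\frac{6\log(2M)}\lambda\Big\rceil\Big\},\qquad\mu=\frac m{eBK^{1/6}},\qquad D=\Big\lceil\frac{48m}\lambda\Big\rceil,\qquad\kappa=\frac1D.$$

Lemma B.1 bounds the distance between the full data laws by $1/2$. Also $D\le m$, and $m\le6E\lambda+2$ gives $D\le C(1+E)$. From (16), $4D\le W\le m\lambda K^{1/12}$. Thus (17) gives

$$v_0\le3D\rho,\qquad8D\rho\le1,\qquad1/\rho\le e\lambda K^{3/4}.$$

**2. Express target gaps as moments.** Let $k_0=\lfloor1/(8D\rho)\rfloor$, which is at least $1/(16D\rho)$. Use the coordinate $y=F(Z)^{k_0}$, and write $\sigma(y)\in\{-1,1\}$ for the difference of the two responses. Then

$$\theta^+_{jk_0}-\theta^-_{jk_0}=\int_0^1jy^{j-1}\sigma(y)\,dy.$$

Site zero occupies an interval $I\subset[0,1]$ on which $\sigma=1$. Its length is at least $\rho k_0(1-4D\rho)^{k_0}\ge1/(32D)$.

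**3. Isolate that interval.** Let $y_0$ be the midpoint of $I$ and $n=512D+1$. Since $n$ is odd,

$$Q_0(y)=\Big[\frac{\sin\{n\arcsin(y-y_0)\}}{y-y_0}\Big]^2$$

is a polynomial of degree $1024D$. On $[0,1]$ it is at most $\min\{n^2,(y-y_0)^{-2}\}$, so its integral outside $I$ is at most $128D$. It is at least $4n^2/\pi^2$ for $|y-y_0|\le1/n$, so its integral over $I$ is at least $8n/\pi^2\ge384D$.

Normalize $Q_0$ to a probability density $Q$ on $[0,1]$. Then $Q\le2n$ there, and $\int\sigma Q\ge1/2$. A polynomial of degree $N$ bounded by one on $[0,1]$ has coefficients with absolute sum at most $C^N$, by Bernstein's growth inequality and Cauchy's estimate. The coefficients of $Q$ therefore have absolute sum at most $e^{CD}$. By Step 2, some $j\le1024D+1$ satisfies

$$|\theta^+_{jk_0}-\theta^-_{jk_0}|\ge\tfrac12e^{-CD}.$$

This budget obeys $jk_0\le129/\rho\le K$ once $K\ge K_0$. The two-point inequality completes the proof of Theorem 3.2. □

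### B.4 Unlabeled replicates and observed identities

**The score tail alone requires logarithmic depth.** Take $m=B$, $\mu=1$ and a large constant $\kappa$. Condition both records on all labels being one. This gives equal score-difference laws for the distributions $F_+$ and $F_-$ supported on even and odd sites. By Poisson summation, each parity class has total weight $W/2$.

On $[-1,0]$, the tail $\bar F_+$ is a constant in $[2/W,3/W]$. In contrast, $\bar F_-(0)\le4/(\kappa W)$, and $\bar F_-$ has slope $-2p(-1)/W$ on $[-1,0]$. As $\kappa$ grows, $p(-1)\to\infty$ uniformly in $B$. For large $\kappa$, the set on which $\bar F_-\in[1/W,4/W]$ therefore has length below one. No translation can satisfy (5) with $\gamma=1/4$ and $t=1/W\ge e^{-CB}$.

**Prompt identities do not help.** Suppose identities are observed and $M$ is finite. Following Anonymous (2026, Appendix B.3), assign iid offsets once to $N$ named prompts and sample the names uniformly. The targets do not depend on this assignment. Unless a name repeats, the records have the laws above and are independent of the names. Repetition has probability at most $M^2/N$, so letting $N\to\infty$ preserves both risk lower bounds.
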